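\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\textbf{\alph*}),leftmargin=0.9cm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rinf}{\overline{\mathbb{R}}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ox}{\overline{x}}
\newcommand{\env}{\varphi_{\gamma}^{p}}
\newcommand{\T}{T_{\gamma}}
\newcommand{\Res}{R_{\gamma}}
\newcommand{\nm}[1]{\Vert #1\Vert}
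\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On optimal weak smoothness of high-order forward-backward envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact order of weak smoothness of the high-order forward-backward envelope (HiFBE) of a nonconvex function $f+g$ around a $p$-calm point $\ox$, where $\nabla f$ is $\nu$-H\"older continuous and $p=1+\nu$. For prox-regular $g$ and $\mu$-H\"older continuous $\nabla^2f$, Kabgani and Ahookhosh obtained the H\"older exponent $\nu/2$ for the high-order forward-backward splitting mapping (HiFBS) and $\min\{\mu,\nu^2/2\}$ for the gradient of HiFBE. We (i) raise these exponents to their optimal values $1$ and $\min\{\mu,\nu\}$; (ii) replace prox-regularity by local single-valuedness of HiFBS for one value of the parameter, a condition that is also necessary when $f$ is $\C^2$; and (iii) find the exact requirement on $f$. Namely, for small parameters, HiFBE is $\C^{1,\eta}$ near $\ox$ for every such $g$ if and only if $\eta\le\nu$ and $x\mapsto\nm{x-\ox}\nabla^2f(x)$, extended by zero at $\ox$, is well defined and $\eta$-H\"older continuous near $\ox$. The necessity of this condition is already forced by $2n$ explicit convex functions $g$ on $\R^n$.
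\end{abstract}

\noindent\textbf{Keywords} Nonconvex optimization $\cdot$ High-order forward-backward envelope $\cdot$ Weak smoothness $\cdot$ Prox-regularity $\cdot$ Calmness

\section{Introduction}\label{sec:intro}

An {\it envelope} turns a nonsmooth minimization problem into an equivalent one with a better behaved objective. How useful this is for a gradient method depends on the modulus of continuity of the gradient of the envelope, because that modulus determines the admissible steps and the decrease they guarantee. The model case is the {\it Moreau envelope} \cite{Moreau}, whose gradient is Lipschitz continuous for convex functions and, locally, for prox-bounded prox-regular functions \cite{PR}. Versions in which the square of the distance is replaced by a power $p>1$ are studied in \cite{KAhome,KZA,KT}.

Consider now a composite function $\varphi=f+g$, with $f:\R^n\to\R$ differentiable and $g:\R^n\to\Rinf:=\R\cup\{+\infty\}$ proper and lower semicontinuous (lsc). Linearizing $f$ inside the Moreau envelope gives the {\it forward-backward envelope} (FBE) \cite{PB,STP,TSP}, which is suited to Lipschitz continuous $\nabla f$. When $\nabla f$ is only $\nu$-H\"older continuous, the matching power is $p=1+\nu$. For $\gamma>0$, put
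\begin{equation}\label{eq:model}
\Psi_\gamma(x,y):=f(x)+\ip{\nabla f(x)}{y-x}+g(y)+\frac{1}{p\gamma}\nm{x-y}^p .
\end{equation}
The {\it high-order forward-backward splitting mapping} (HiFBS) and the {\it high-order forward-backward envelope} (HiFBE), introduced by Kabgani and Ahookhosh \cite{KAfb}, are
\begin{equation}\label{eq:def}
\T(x):=\mathop{\arg\min}_{y\in\R^n}\Psi_\gamma(x,y),\qquad \env(x):=\inf_{y\in\R^n}\Psi_\gamma(x,y).
\end{equation}
The main result of \cite{KA} concerns a $p$-calm point $\ox$ of $\varphi$, for instance a global minimizer, at which $g$ is prox-regular for $-\nabla f(\ox)$. By \cite[Theorems~30 and~31]{KA}, for small $\gamma$ and near $\ox$, HiFBS is single-valued and $\frac{\nu}{2}$-H\"older continuous, HiFBE is $\C^1$ if $f\in\C^2$, and
\begin{equation}\label{eq:old}
f\in\C^{2,\mu}\quad\Longrightarrow\quad \env\in\C^{1,\eta}\ \text{ with }\ \eta=\min\{\mu,\nu^2/2\}.
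\end{equation}

More is known in two special cases. For $p=2$, the splitting mapping is locally Lipschitz continuous under prox-regularity \cite[Theorem~4.7]{TSP}. For $f=0$ and convex $g$, Kabgani, Zamani, and Ahookhosh \cite[Theorems~8 and~9]{KZA} proved that $\T$ is Lipschitz continuous and $\env\in\C^{1,\nu}$. Recent work also treats other models. The tensor envelope, which contains HiFBE, is $\C^1$ when $f$ is smooth enough and the tensor operator is single-valued \cite{KAtensor}. For the Bregman FBE with $f$ and the kernel of class $\C^2$, differentiability is characterized in \cite{KAbreg}, and H\"older continuity of the gradient is related there to that of a projected splitting mapping.

These results leave three questions about \eqref{eq:old}. What is the correct exponent? Which property of $g$ is needed? And must $f$ be twice differentiable? The last question matters because HiFBE was designed for losses such as $\frac1p\nm{Ax-b}_p^p$ with $p<2$, whose Hessians are singular. We answer all three.

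\subsection{Contribution}\label{sec:contribution}

Our results are the following.

\begin{description}[wide,labelindent=0pt]
\item[(i) Optimal exponents.] Under the hypotheses of \cite{KA}, HiFBS is Lipschitz continuous and HiFBE is of class $\C^{1,\min\{\mu,\nu\}}$ near $\ox$ (Corollary~\ref{cor:main}). The exponent cannot be increased for any $\mu$, $\nu$, or $n$ (Example~\ref{ex:sharp}).

\item[(ii) The exact condition on $g$.] Prox-regularity can be dropped. If $T_{\gamma_0}$ is single-valued near $\ox$ for one admissible $\gamma_0$, then the conclusions in (i) hold for all small $\gamma$. Conversely, for $f\in\C^2$, differentiability of HiFBE for arbitrarily small $\gamma$ implies this single-valuedness (Theorem~\ref{th:g}). For $f=0$ and $p=2$, related characterizations are known for projections \cite{PRT} and for globally single-valued proximal mappings \cite[Section~4]{CWP}. The main step here, Theorem~\ref{th:self}, allows every $f\in\C^{1,\nu}$ and rests on Brouwer's fixed point theorem.

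\item[(iii) The exact condition on $f$.] Fix $f\in\C^{1,\nu}$ and $\eta\in[0,1]$, where $\eta=0$ stands for continuity. Then HiFBE is $\C^{1,\eta}$ near $\ox$, for all $g$ as in (ii) and all small $\gamma$, if and only if $\eta\le\nu$ and the weighted Hessian $\nm{x-\ox}\nabla^2f(x)$, extended by zero at $\ox$, exists and is $\eta$-H\"older continuous near $\ox$ (Theorem~\ref{th:f}). Thus $\nabla^2f$ may blow up at $\ox$, but it must exist at every other nearby point. To our knowledge, this characterization is new even for the classical FBE. For an individual pair $(f,g)$, we also give a pointwise criterion for differentiability when $p>3/2$ (Theorem~\ref{th:point}), and show that it fails for $p\le3/2$ (Example~\ref{ex:threshold}).
\end{description}

\subsection{Organization}\label{sec:organization}

Section~\ref{sec:prelim} fixes the notation and proves two elementary lemmas. Section~\ref{sec:hifbs} establishes a growth property of the subproblem in \eqref{eq:def} and derives from it the continuity estimates for HiFBS. Section~\ref{sec:diff} contains the main theorems on HiFBE, followed by examples. Section~\ref{sec:conclusion} summarizes the results and their limits.

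\section{Preliminaries and notation}\label{sec:prelim}

We fix $\nu\in(0,1]$ and $p=1+\nu$, and we use the convention $0^0=1$. Vectors carry the Euclidean norm and matrices the operator norm. The open ball with center $x$ and radius $r$ is $\mb(x;r)$, and $\iota_V$ is the {\it indicator function} of a set $V$. We write $\widehat\partial$ and $\partial$ for the {\it regular} and {\it limiting subdifferentials} \cite{RW}.

For $\eta\in(0,1]$, $\C^{0,\eta}(U)$ is the class of $\eta$-H\"older continuous mappings on $U$, and $\C^{0,0}(U)$ is the class of continuous ones. A function is in $\C^{k,\eta}(U)$ if its $k$th derivative exists and lies in $\C^{0,\eta}(U)$; in particular, $\C^{1,0}=\C^1$. We write $f\in\C^{1,\nu}_L(\R^n)$ if $\nm{\nabla f(x)-\nabla f(y)}\le L\nm{x-y}^\nu$ for all $x,y$. A property holds {\it near} $\ox$ if it holds on some ball centered at $\ox$, whose radius may depend on $\gamma$. It holds {\it for all small} $\gamma$ if it holds for all $\gamma$ in some interval $(0,\overline\gamma)$. The letter $C$ denotes constants that may change from line to line and may depend on $f$, $g$, $\gamma$, and the ball under consideration, but not on the points of that ball.

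\begin{fact}[H\"olderian descent lemma]\label{fact:descent}\cite[Lemma~1]{Yashtini}
If $f\in\C^{1,\nu}_L(\R^n)$, then
\[
|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le\frac Lp\nm{y-x}^p,\qquad\forall x,y\in\R^n .
\]
\end{fact}

\begin{definition}[$p$-calm points]\label{def:calm}\cite{KAhome}
A point $\ox$ with $\varphi(\ox)<\infty$ is a {\it $p$-calm point} of $\varphi$ with constant $M\ge0$ if $\varphi(y)\ge\varphi(\ox)-M\nm{y-\ox}^p$ for all $y\in\R^n$.
\end{definition}

In \cite{KAhome,KA} the inequality is strict for $y\ne\ox$. This defines the same points, since $M$ can be enlarged.

\begin{definition}[Prox-regularity]\label{def:proxreg}\cite{PR}
A proper lsc function $g$ is {\it prox-regular} at $\ox$ for $\overline v\in\partial g(\ox)$ with constant $\rho>0$ if there is $\varepsilon>0$ such that
\[
g(z)\ge g(y)+\ip{v}{z-y}-\frac\rho2\nm{z-y}^2
\]
for all $y,z\in\mb(\ox;\varepsilon)$ and $v\in\partial g(y)\cap\mb(\overline v;\varepsilon)$ with $|g(y)-g(\ox)|<\varepsilon$.
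\end{definition}

The kernel, its gradient, and its Bregman distance are
\[
h(a):=\tfrac1p\nm a^p,\qquad J(a):=\nm a^{\nu-1}a,\qquad D(b,a):=h(b)-h(a)-\ip{J(a)}{b-a},
\]
with $J(0)=0$. We measure the curvature of $h$ by the function
\[
\sigma(s,t):=(s+t)^{\nu-1}\,t\quad(s\ge0,\ t>0),\qquad\sigma(s,0):=0 .
\]
It is nonincreasing in $s$ and nondecreasing in $t$, and it satisfies $\sigma(s,t)\le t^\nu$ and $\sigma(s,2t)\le2\sigma(s,t)$. The first two assertions below are classical up to constants; see \cite{XR} and \cite[Lemma~2]{KZA}. As in \cite{KZA}, what matters is that the upper and lower bounds carry the same weight.

\begin{lemma}[Basic inequalities]\label{lem:basic}
Let $a,b\in\R^n$ and $t=\nm{b-a}$. Then:
\begin{enumerate}
\item\label{basic:a} $\nm{J(b)-J(a)}\le6\sigma(\nm a,t)$;
\item\label{basic:b} $\ip{J(b)-J(a)}{b-a}\ge\nu t\sigma(\nm a,t)$ and $\frac\nu2t\sigma(\nm a,t)\le D(b,a)\le6t\sigma(\nm a,t)$;
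\item\label{basic:c} if $s\ge0$ and $\sigma(s,t)\le\beta$, then $t\le2s^{1-\nu}\beta+(2\beta)^{1/\nu}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $t>0$.

\ref{basic:a} Let $m=\max\{\nm a,\nm b\}$. Since $\nm a+t\le3m$, it suffices to prove $\nm{J(b)-J(a)}\le2m^{\nu-1}t$. This inequality is symmetric in $a,b$, so let $m=\nm a$. It is clear for $b=0$. Otherwise,
\[
J(a)-J(b)=m^{\nu-1}(a-b)-(\nm b^{\nu-1}-m^{\nu-1})b,
\]
and the last vector has norm $\nm b^\nu-m^{\nu-1}\nm b\le m^{\nu-1}(m-\nm b)\le m^{\nu-1}t$.

\ref{basic:b} For $z\ne0$ we have $\nabla^2h(z)\succeq\nu\nm z^{\nu-1}I$. Hence the continuous function $\theta\mapsto\ip{J(a+\theta(b-a))}{b-a}$ has derivative at least $\nu(\nm a+t)^{\nu-1}t^2$ at all but at most one point of $[0,1]$. Integrating once and twice gives the two lower bounds. By convexity, $D(b,a)\le\ip{J(b)-J(a)}{b-a}$, so the upper bound follows from \ref{basic:a}.

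\ref{basic:c} If $t\le s$, then $\sigma(s,t)\ge\frac12s^{\nu-1}t$. If $t>s$, then $\sigma(s,t)\ge\frac12t^\nu$.
\end{proof}

The next notion describes mappings such as $x/\nm x$, which are regular at each scale but may be discontinuous at the origin.

\begin{definition}[Relative H\"older property]\label{def:rel}
Let $B=\mb(0;r)$. A matrix-valued mapping $N$ on $B\setminus\{0\}$ is {\it relatively H\"older} if it is bounded and
\[
\nm{N(x_1)-N(x_2)}\le C\left(\frac{\nm{x_1-x_2}}{\nm{x_1}}\right)^{\nu}\qquad\text{whenever }0<\nm{x_2}\le\nm{x_1}<r .
\]
\end{definition}

\begin{lemma}[Product rule]\label{lem:product}
Let $\eta\in[0,\nu]$, let $W\in\C^{0,\eta}(B)$ be matrix-valued with $W(0)=0$, and let $N$ be relatively H\"older and of compatible size. Then $WN$, extended by zero at the origin, belongs to $\C^{0,\eta}(B)$.
\end{lemma}
\begin{proof}
For $\eta=0$, this holds because $N$ is bounded and continuous on $B\setminus\{0\}$. Let $\eta>0$, $\nm{x_2}\le\nm{x_1}$, and $\delta=\nm{x_1-x_2}$. The case $x_2=0$ follows from $\nm{W(x_1)}\le C\nm{x_1}^\eta$. Otherwise, since $\delta\le2\nm{x_1}$,
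\begin{align*}
\nm{W(x_1)N(x_1)-W(x_2)N(x_2)}&\le\nm{W(x_1)}\nm{N(x_1)-N(x_2)}+\nm{W(x_1)-W(x_2)}\nm{N(x_2)}\\
&\le C\delta^\eta(\delta/\nm{x_1})^{\nu-\eta}+C\delta^\eta\le C\delta^\eta.\qedhere
\end{align*}
\end{proof}

\section{Stability of high-order forward-backward splitting mapping}\label{sec:hifbs}

This section isolates a growth property of $\Psi_\gamma(x,\cdot)$, which we call stability. We derive it from prox-regularity and related conditions in Subsection~\ref{sub:proxreg}, and from single-valuedness alone in Subsection~\ref{sub:single}. Its consequences for HiFBS are given in Subsection~\ref{sub:holder}.

\begin{assumption}[Basic assumptions]\label{ass}
We have $f\in\C^{1,\nu}_L(\R^n)$ with $L>0$, the function $g:\R^n\to\Rinf$ is proper and lsc, and $\ox$ is a $p$-calm point of $\varphi=f+g$ with constant $M$. We set $\gamma_*:=(L+pM)^{-1}$.
\end{assumption}

Moving an affine function from $f$ to $g$ changes neither $\varphi$ nor $\Psi_\gamma$. After such a move, a translation, and the addition of a constant to $g$, we may and do assume
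\begin{equation}\label{eq:normal}
\ox=0,\qquad f(0)=g(0)=0,\qquad\nabla f(0)=0 .
\end{equation}
Prox-regularity at $\ox$ for $-\nabla f(\ox)$ then becomes prox-regularity at $0$ for $0$, with the same $\rho$. We write
\[
\Res(x):=x-\T(x),\qquad v_\gamma(x,y):=\gamma^{-1}J(x-y)-\nabla f(x).
\]
For $x,y,z\in\R^n$ with $g(y)<\infty$, we have
\begin{gather}
\varphi(y)+\frac{1-\gamma L}{p\gamma}\nm{x-y}^p\le\Psi_\gamma(x,y)\le\varphi(y)+\frac{1+\gamma L}{p\gamma}\nm{x-y}^p,\label{eq:sandwich}\\
\Psi_\gamma(x,z)-\Psi_\gamma(x,y)=g(z)-g(y)-\ip{v_\gamma(x,y)}{z-y}+\gamma^{-1}D(x-z,x-y),\label{eq:identity}\\
(\gamma^{-1}-L)\nm{x-y}^\nu\le\nm{v_\gamma(x,y)+\nabla f(y)}\le(\gamma^{-1}+L)\nm{x-y}^\nu.\label{eq:vsize}
\end{gather}
These follow from Fact~\ref{fact:descent}, the definition of $D$, and the H\"older continuity of $\nabla f$, respectively. The following lemma is a variant of \cite[Theorem~24]{KA} for the whole range $\gamma<\gamma_*$.

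\begin{lemma}[Uniform boundedness of HiFBS]\label{lem:bounded}
Let Assumption~\ref{ass} hold, let $\gamma\in(0,\gamma_*)$, and put $K_\gamma:=3\big((1-\gamma L)^{1/p}-(\gamma pM)^{1/p}\big)^{-1}$. Then:
\begin{enumerate}
\item\label{bd:a} $\T(x)\ne\emptyset$ for all $x$, each $y\in\T(x)$ satisfies $\nm{x-y}\le K_\gamma\nm x$, and $\sup_{y\in\T(x)}|g(y)|\to0$ as $x\to0$;
\item\label{bd:b} $\T$ is continuous relative to any set on which it is single-valued;
\item\label{bd:c} if $y\in\T(x)$, then $v_\gamma(x,y)\in\partial g(y)$ and, for all $z\in\R^n$,
\begin{equation}\label{eq:support}
g(z)\ge g(y)+\ip{v_\gamma(x,y)}{z-y}-\frac6\gamma\nm{z-y}\,\sigma(\nm{x-y},\nm{z-y}).
\end{equation}
\end{enumerate}
In particular, $\T(0)=\{0\}$, and $K_\gamma\le4$ for all small $\gamma$.
\end{lemma}
\begin{proof}
\ref{bd:a} By \eqref{eq:sandwich} and calmness,
\[
p\gamma\Psi_\gamma(x,y)\ge(1-\gamma L)\nm{x-y}^p-\gamma pM\nm y^p,\qquad p\gamma\Psi_\gamma(x,0)\le2\nm x^p .
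\]
Since $\gamma pM<1-\gamma L$, the proper lsc function $\Psi_\gamma(x,\cdot)$ is coercive and has a minimizer. For any minimizer $y$, comparing the two bounds and taking $p$th roots gives
\[
(1-\gamma L)^{1/p}\nm{x-y}\le(\gamma pM)^{1/p}\nm y+2\nm x\le(\gamma pM)^{1/p}\nm{x-y}+3\nm x .
\]
The claim on $g(y)$ follows from $-M\nm y^p\le\varphi(y)\le\Psi_\gamma(x,y)\le\frac2{p\gamma}\nm x^p$ and $|f(y)|\le\frac Lp\nm y^p$.

\ref{bd:b} If $y^k\in\T(x^k)$ and $(x^k,y^k)\to(x,y)$, then for every $z$,
\[
\Psi_\gamma(x,y)\le\liminf_k\Psi_\gamma(x^k,y^k)\le\lim_k\Psi_\gamma(x^k,z)=\Psi_\gamma(x,z).
\]
Hence $\T$ has a closed graph, and it is locally bounded by \ref{bd:a}.

\ref{bd:c} Inequality \eqref{eq:support} follows from \eqref{eq:identity} and Lemma~\ref{lem:basic}~\ref{basic:b}. Its last term is $O(\nm{z-y}^p)$, so $v_\gamma(x,y)\in\widehat\partial g(y)\subseteq\partial g(y)$.
\end{proof}

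\begin{definition}[Stability]\label{def:stable}
Let $\gamma\in(0,\gamma_*)$. The mapping $\T$ is {\it stable} on $B=\mb(0;r)$ if there is $c>0$ such that
\begin{equation}\label{eq:stable}
\Psi_\gamma(x,z)\ge\Psi_\gamma(x,y)+c\,\nm{z-y}\,\sigma(\nm{x-y},\nm{z-y})
\end{equation}
for all $x\in B$, $y\in\T(x)$, and $z\in\T(B)$.
\end{definition}

Stability passes to smaller balls, and taking $z\in\T(x)$ shows that it implies single-valuedness. For $p=2$ it is a uniform quadratic growth condition. For $p<2$ it also records that the growth becomes stronger as the residual $x-y$ becomes smaller.

\subsection{Stability under prox-regularity}\label{sub:proxreg}

When $p<2$, the constant of prox-regularity can be allowed to blow up at the reference point. Under \eqref{eq:normal}, we call $g$ {\it weighted prox-regular} with constant $\rho>0$ if there is $\varepsilon>0$ such that
\begin{equation}\label{eq:wpr}
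g(z)\ge g(y)+\ip v{z-y}-\frac\rho2\nm{z-y}\,\sigma\big(\nm y+\nm v^{1/\nu},\nm{z-y}\big)
\end{equation}
whenever $v\in\partial g(y)$ and $\nm y,\nm z,\nm v,|g(y)|<\varepsilon$. For $p=2$ this is prox-regularity. For $p<2$ it is strictly weaker; see the proof below and Example~\ref{ex:losses}.

\begin{proposition}[Sufficient conditions for stability]\label{prop:suff}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item\label{suff:a} If $g$ is weighted prox-regular, then $\T$ is stable near $0$ for all small $\gamma$.
\item\label{suff:b} Let $g$ be prox-regular at $0$ for $0$ with constant $\rho$. Let $\gamma\in(0,\gamma_*)$, and if $p=2$, let also $\gamma<1/\rho$. Then $\T$ is stable near $0$.
\item\label{suff:c} Let $g+\frac\rho2\nm\cdot^2$ be convex for some $\rho\ge0$. If $\gamma\in(0,\gamma_*)$ and $\gamma\rho\,((3K_\gamma+2)r)^{1-\nu}<\nu$, then $\T$ is stable on $\mb(0;r)$.
\end{enumerate}
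\end{proposition}
\begin{proof}
Let $x\in B=\mb(0;r)$, $y\in\T(x)$, and $z\in\T(B)$. Put $v=v_\gamma(x,y)$, $t=\nm{z-y}$, and $s=\nm y+\nm v^{1/\nu}$.

\ref{suff:a} By Lemma~\ref{lem:bounded}, inequality \eqref{eq:wpr} applies once $r$ is small. By \eqref{eq:vsize},
\[
(\gamma^{-1}-L)\nm{x-y}^\nu\le\nm v+L\nm y^\nu\le(1+L)s^\nu .
\]
Hence $\nm{x-y}\le\lambda_\gamma s$ with $\lambda_\gamma:=\max\{1,(1+L)/(\gamma^{-1}-L)\}^{1/\nu}$, and so $\sigma(s,t)\le\lambda_\gamma^{1-\nu}\sigma(\nm{x-y},t)$. Now \eqref{eq:identity}, \eqref{eq:wpr}, and Lemma~\ref{lem:basic}~\ref{basic:b} give \eqref{eq:stable} with
\begin{equation}\label{eq:c}
c=\tfrac12\big(\nu\gamma^{-1}-\rho\lambda_\gamma^{1-\nu}\big).
\end{equation}
For small $\gamma$ we have $\lambda_\gamma=1$ and $c>0$.

\ref{suff:b} For $p=2$, the constant \eqref{eq:c} is $\frac12(\gamma^{-1}-\rho)>0$. Let $p<2$. For the points occurring in \eqref{eq:wpr},
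\[
t^2=(s+t)^{1-\nu}\,t\sigma(s,t)\le(3\varepsilon+\varepsilon^{1/\nu})^{1-\nu}\,t\sigma(s,t).
\]
After decreasing $\varepsilon$, the function $g$ is therefore weighted prox-regular with an arbitrarily small constant. This makes \eqref{eq:c} positive for the given $\gamma$.

\ref{suff:c} Here $g(z)\ge g(y)+\ip v{z-y}-\frac\rho2t^2$, and $\nm{x-y}+t\le(3K_\gamma+2)r$ by Lemma~\ref{lem:bounded}~\ref{bd:a}. Thus $t^2\le((3K_\gamma+2)r)^{1-\nu}\,t\sigma(\nm{x-y},t)$, and we conclude by \eqref{eq:identity} and Lemma~\ref{lem:basic}~\ref{basic:b}.
\end{proof}

\subsection{Stability under single-valuedness}\label{sub:single}

We now remove every regularity hypothesis on $g$. The idea is to show that each subproblem with a small parameter $\gamma$ has the same solution and the same subgradient as some subproblem with parameter $\gamma_0$, centered at a different point. The gap between $\gamma^{-1}$ and $\gamma_0^{-1}$ then supplies the growth.

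\begin{theorem}[Single-valuedness implies stability]\label{th:self}
Let Assumption~\ref{ass} hold, and let $T_{\gamma_0}$ be single-valued near $0$ for some $\gamma_0\in(0,\gamma_*)$. Then $\T$ is stable near $0$ for all small $\gamma$.
\end{theorem}
\begin{proof}
Let $T_{\gamma_0}$ be single-valued on the closed ball $B_0$ with center $0$ and radius $r_0>0$. For $\xi\in B_0$, put $y(\xi):=T_{\gamma_0}(\xi)$ and $v(\xi):=v_{\gamma_0}(\xi,y(\xi))$. Both mappings are continuous by Lemma~\ref{lem:bounded}~\ref{bd:b}. We proceed in four steps.

{\it Step 1: two restrictions on $y(\xi)$.} Take $z=0$ in \eqref{eq:support}, and use $g(y)\ge-(M+L/p)\nm y^p$ and $\sigma(s,t)\le t^\nu$. With $C_0:=M+L/p+6/\gamma_0$, this gives
\begin{equation}\label{eq:angle}
\ip{v(\xi)}{y(\xi)}\ge-C_0\nm{y(\xi)}^p,\qquad\forall\xi\in B_0 .
\end{equation}
Next, for $\xi\ne0$, the point $y=y(\xi)$ is not a negative multiple of $\xi$. If it were, then for $\theta\in[0,1]$ we would have $-\ip{J(\xi-\theta y)}y=\nm{\xi-\theta y}^\nu\nm y$ and $\nm{\xi-\theta y}\ge\theta\nm y$. It would follow that
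\begin{align*}
\Psi_{\gamma_0}(\xi,y)-\Psi_{\gamma_0}(\xi,0)
&=\varphi(y)+\int_0^1\ip{\nabla f(\xi)-\nabla f(\theta y)-\gamma_0^{-1}J(\xi-\theta y)}{y}\,d\theta\\
&\ge-M\nm y^p+(\gamma_0^{-1}-L)\nm y\int_0^1\nm{\xi-\theta y}^\nu\,d\theta\\
&\ge\frac{\gamma_0^{-1}-L-pM}{p}\nm y^p>0,
\end{align*}
which contradicts the minimality of $y$.

{\it Step 2: a boundary condition.} We claim that, for all small $\gamma$,
\begin{equation}\label{eq:boundary}
v(\xi)+\gamma^{-1}J(y(\xi))\ne-\lambda\xi\qquad\text{whenever }\nm\xi=r_0\text{ and }\lambda\ge0 .
\end{equation}
Otherwise there are $\gamma_k\downarrow0$, $\lambda_k\ge0$, and $\xi^k\to\xi$ with $\nm{\xi^k}=r_0$ such that, for $y^k:=y(\xi^k)$ and $v^k:=v(\xi^k)$,
\begin{equation}\label{eq:contra}
J(y^k)=-\gamma_kw^k,\qquad w^k:=v^k+\lambda_k\xi^k .
\end{equation}
Since $v^k$ is bounded, $\gamma_k\lambda_k\xi^k\to-J(y(\xi))$. Thus $y(\xi)$ is a nonpositive multiple of $\xi$, and Step~1 forces $y(\xi)=0$. Consequently $y^k\to0$ and
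\[
\ip{v(\xi)}\xi=\ip{\gamma_0^{-1}J(\xi)-\nabla f(\xi)}\xi\ge(\gamma_0^{-1}-L)r_0^p>0 .
\]
Hence there is $\beta>0$ such that, for large $k$, $\ip{v^k}{\xi^k}\ge\beta r_0$ and therefore also $\nm{v^k}\ge\beta$. For these $k$,
\[
\ip{v^k}{w^k}\ge\beta\big(\nm{v^k}+\lambda_kr_0\big)\ge\beta\nm{w^k},
\]
and $w^k\ne0$ because the middle term is positive. By \eqref{eq:contra}, $y^k$ is a negative multiple of $w^k$, so $y^k\ne0$ and $\ip{v^k}{y^k}\le-\beta\nm{y^k}$. Now \eqref{eq:angle} gives $\beta\le C_0\nm{y^k}^\nu\to0$, a contradiction.

{\it Step 3: matching the subgradients.} Fix $\gamma\le\nu\gamma_0/24$ satisfying \eqref{eq:boundary}, and consider the continuous mapping
\[
G(\xi,x):=v(\xi)-v_\gamma(x,y(\xi)),\qquad(\xi,x)\in B_0\times\R^n .
\]
The left-hand side of \eqref{eq:boundary} is $G(\xi,0)$. By the equality case of the Cauchy--Schwarz inequality, \eqref{eq:boundary} says that
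\begin{equation}\label{eq:open}
r_0\nm{G(\xi,x)}+\ip{G(\xi,x)}\xi>0\qquad\text{whenever }\nm\xi=r_0
\end{equation}
holds for $x=0$. By compactness of the sphere, it holds for all $x$ in some ball $B=\mb(0;r)$. Fix $x\in B$. If $G(\cdot,x)$ had no zero in $B_0$, Brouwer's theorem would give a fixed point of the mapping $\xi\mapsto-r_0G(\xi,x)/\nm{G(\xi,x)}$ of $B_0$ into itself. This fixed point would violate \eqref{eq:open}. Hence there is $\xi\in B_0$ such that, with $y:=y(\xi)$,
\begin{equation}\label{eq:match}
v_\gamma(x,y)=v_{\gamma_0}(\xi,y).
\end{equation}

{\it Step 4: growth.} By \eqref{eq:match} and \eqref{eq:vsize},
\[
(\gamma^{-1}-L)\nm{x-y}^\nu\le(\gamma_0^{-1}+L)\nm{\xi-y}^\nu .
\]
Since $\gamma^{-1}\ge24\gamma_0^{-1}$ and $L<\gamma_0^{-1}$, we obtain $\nm{x-y}\le\nm{\xi-y}$. Let $z\in\R^n$ and $t=\nm{z-y}$. Insert \eqref{eq:support}, written for $\gamma_0$ and $\xi$, into \eqref{eq:identity}. By \eqref{eq:match} and Lemma~\ref{lem:basic}~\ref{basic:b},
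\[
\Psi_\gamma(x,z)-\Psi_\gamma(x,y)\ge\frac\nu{2\gamma}t\sigma(\nm{x-y},t)-\frac6{\gamma_0}t\sigma(\nm{\xi-y},t)\ge\frac\nu{4\gamma}t\sigma(\nm{x-y},t).
\]
Thus $\T(x)=\{y\}$, and \eqref{eq:stable} holds on $B$ with $c=\nu/(4\gamma)$.
\end{proof}

\subsection{H\"older and Lipschitz properties of HiFBS}\label{sub:holder}

The next proof adapts to the weight $\sigma$ the usual comparison of two minimization problems under a growth condition; cf.\ \cite[Proposition~4.32]{BS}. Its last assertion uses the bound
\begin{equation}\label{eq:hessbound}
\nm{\nabla^2f(x)}\le\Lambda\nm x^{\nu-1}\qquad(x\ne0)
\end{equation}
for some $\Lambda>0$, which holds near $0$ whenever $f$ is $\C^2$ there.

\begin{theorem}[Continuity estimates for HiFBS]\label{th:cont}
Let Assumption~\ref{ass} hold, and let $\T$ be stable on $B=\mb(0;r)$. Then:
\begin{enumerate}
\item\label{cont:a} for all $x_1,x_2\in B$,
\begin{equation}\label{eq:Test}
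\nm{\T(x_2)-\T(x_1)}\le C\Big(\nm{x_2-x_1}+\nm{\Res(x_1)}^{1-\nu}\nm{\nabla f(x_2)-\nabla f(x_1)}\Big);
\end{equation}
\item\label{cont:b} $\T$ and $J\circ\Res$ belong to $\C^{0,\nu}(B)$, and $x\mapsto\Res(x)/\nm x$ is relatively H\"older;
\item\label{cont:c} if $f$ is twice differentiable on $B\setminus\{0\}$ and satisfies \eqref{eq:hessbound} there, then $\T$ is Lipschitz continuous on $B$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $y_i=\T(x_i)$, $x(\theta)=x_1+\theta(x_2-x_1)$ for $\theta\in[0,1]$, and
\begin{equation}\label{eq:abbr}
\delta=\nm{x_2-x_1},\quad t=\nm{y_2-y_1},\quad s=\nm{\Res(x_1)},\quad u=\nabla f(x_2)-\nabla f(x_1).
\end{equation}
Then $\nm u\le L\delta^\nu$ and $s\le K_\gamma\nm{x_1}$. Let $\kappa:=\max\{2,24/(c\gamma)\}$, with $c$ as in \eqref{eq:stable}. We first show that
\begin{equation}\label{eq:dich}
t\le\kappa\delta\qquad\text{or}\qquad\sigma(s,t)\le2\nm u/c .
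\end{equation}
Suppose that $t>\kappa\delta$. Then $\nm{x(\theta)-y_1}+t\ge s-\delta+t\ge(s+t)/2$, and Lemma~\ref{lem:basic}~\ref{basic:a} gives
\[
\nm{J(x(\theta)-y_1)-J(x(\theta)-y_2)}\le12\sigma(s,t).
\]
By \eqref{eq:stable} and the minimality of $y_2$,
\begin{align*}
c\,t\sigma(s,t)&\le\Psi_\gamma(x_1,y_2)-\Psi_\gamma(x_1,y_1)+\Psi_\gamma(x_2,y_1)-\Psi_\gamma(x_2,y_2)\\
&=\ip u{y_1-y_2}+\frac1\gamma\int_0^1\ip{J(x(\theta)-y_1)-J(x(\theta)-y_2)}{x_2-x_1}\,d\theta\\
&\le\nm u\,t+\frac{12\delta}\gamma\sigma(s,t)\le\nm u\,t+\frac c2\,t\sigma(s,t).
\end{align*}
This proves \eqref{eq:dich}.

\ref{cont:a} Combine \eqref{eq:dich} with Lemma~\ref{lem:basic}~\ref{basic:c} and $\nm u^{1/\nu}\le L^{1/\nu}\delta$.

\ref{cont:b} From \ref{cont:a} we get $t\le C(\delta+\nm{x_1}^{1-\nu}\delta^\nu)$, so $\T\in\C^{0,\nu}(B)$. If $t\le\kappa\delta$, then $\sigma(s,t+\delta)\le(\kappa+1)^\nu\delta^\nu$. Otherwise $\sigma(s,t+\delta)\le2\sigma(s,t)\le4L\delta^\nu/c$ by \eqref{eq:dich}. In both cases,
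\begin{equation}\label{eq:sigma}
\sigma(s,t+\delta)\le C\delta^\nu .
\end{equation}
Since $\nm{\Res(x_2)-\Res(x_1)}\le t+\delta$, Lemma~\ref{lem:basic}~\ref{basic:a} yields $J\circ\Res\in\C^{0,\nu}(B)$. Finally, $\Res(x)/\nm x$ is bounded by $K_\gamma$. For $0<\nm{x_2}\le\nm{x_1}$ we have $\delta\le2\nm{x_1}$, and hence
\[
\left\Vert\frac{\Res(x_1)}{\nm{x_1}}-\frac{\Res(x_2)}{\nm{x_2}}\right\Vert\le\frac{t+\delta}{\nm{x_1}}+\frac{K_\gamma\delta}{\nm{x_1}}\le C\left(\frac\delta{\nm{x_1}}\right)^\nu .
\]

\ref{cont:c} If $\delta<\nm{x_1}/2$, the segment $[x_1,x_2]$ stays at distance at least $\nm{x_1}/2$ from $0$, and \eqref{eq:hessbound} gives $\nm{x_1}^{1-\nu}\nm u\le2\Lambda\delta$. Otherwise, $\nm{x_1}^{1-\nu}\nm u\le(2\delta)^{1-\nu}L\delta^\nu\le2L\delta$. The claim follows from \eqref{eq:Test}.
\end{proof}

\section{Differentiability and optimal weak smoothness}\label{sec:diff}

We begin with an expansion of HiFBE that involves no second derivative of $f$. It is used in both directions: to differentiate the envelope, and to recover $\nabla^2f$ from it.

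\begin{lemma}[First-order expansion of HiFBE]\label{lem:exp}
Let Assumption~\ref{ass} hold, and let $\T$ be stable on $B=\mb(0;r)$. Then, for $x_1,x_2\in B$ and $u=\nabla f(x_2)-\nabla f(x_1)$,
\begin{multline}\label{eq:exp}
\Big|\env(x_2)-\env(x_1)-\gamma^{-1}\ip{J(\Res(x_1))}{x_2-x_1}+\ip u{\Res(x_1)}\Big|\\
\le C\Big(\nm{x_2-x_1}^p+\nm{\Res(x_1)}^{1-\nu}\nm u^2\Big).
\end{multline}
\end{lemma}
\begin{proof}
We keep the notation of \eqref{eq:abbr} and put $\Delta_i:=\Psi_\gamma(x_2,y_i)-\Psi_\gamma(x_1,y_i)$. By minimality, $\Delta_2\le\env(x_2)-\env(x_1)\le\Delta_1$. From \eqref{eq:model},
\[
\Delta_i=\big[f(x_2)-f(x_1)-\ip{\nabla f(x_2)}{x_2-x_1}\big]+\ip u{y_i-x_1}+\frac1\gamma\int_0^1\ip{J(x(\theta)-y_i)}{x_2-x_1}\,d\theta .
\]
The first term has absolute value at most $L\delta^p/p$. The second differs from $-\ip u{\Res(x_1)}$ by at most $\nm u\,t$, and $\nm u\,t\le C(\delta^p+s^{1-\nu}\nm u^2)$ by \eqref{eq:Test}. For the third, note that $\nm{x(\theta)-y_i-\Res(x_1)}\le t+\delta$. By Lemma~\ref{lem:basic}~\ref{basic:a} and \eqref{eq:sigma}, this term differs from $\gamma^{-1}\ip{J(\Res(x_1))}{x_2-x_1}$ by at most $6\gamma^{-1}\delta\,\sigma(s,t+\delta)\le C\delta^p$.
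\end{proof}

For $f\in\C^2$, formula \eqref{eq:grad} below is that of \cite[Theorem~28]{KA}.

\begin{theorem}[Pointwise differentiability of HiFBE]\label{th:point}
Let Assumption~\ref{ass} hold, let $\T$ be stable on $B=\mb(0;r)$, and let $x\in B$.
\begin{enumerate}
\item\label{pt:a} If $\Res(x)=0$, then $\env$ is differentiable at $x$ and $\nabla\env(x)=0$.
\item\label{pt:b} If $f$ is twice differentiable at $x$, then $\env$ is differentiable at $x$ and
\begin{equation}\label{eq:grad}
\nabla\env(x)=\gamma^{-1}J(\Res(x))-\nabla^2f(x)\Res(x).
\end{equation}
\item\label{pt:c} If $p>3/2$, then $\env$ is differentiable at $x$ if and only if the scalar function $\ip{\nabla f(\cdot)}{\Res(x)}$ is differentiable at $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply \eqref{eq:exp} with $x_1=x$ and $x_2\to x$. In each case it suffices to check that $\nm{\Res(x)}^{1-\nu}\nm u^2=o(\delta)$. In \ref{pt:a}, this term vanishes if $\nu<1$ and is $O(\delta^2)$ if $\nu=1$. In \ref{pt:b}, it is $O(\delta^2)$. In \ref{pt:c}, it is $O(\delta^{2\nu})$ with $2\nu>1$.
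\end{proof}

In \eqref{eq:grad} the Hessian is multiplied by a vector of size $O(\nm x)$. This suggests the following condition.

\begin{definition}[Weighted Hessian condition]\label{def:H}
Let $\eta\in[0,1]$ and $B=\mb(\ox;r)$. We write $f\in\Hc^\eta(B)$ if $f$ is twice differentiable on $B\setminus\{\ox\}$ and the mapping
\[
H_f(x):=\nm{x-\ox}\,\nabla^2f(x)\quad(x\ne\ox),\qquad H_f(\ox):=0,
\]
belongs to $\C^{0,\eta}(B)$. We write $f\in\Hc^\eta(\ox)$ if this holds for some $r>0$.
\end{definition}

If $f$ is $\C^{2,\mu}$ near $\ox$ with $\mu\in[0,1]$, then $f\in\Hc^\eta(\ox)$ for every $\eta\le\mu$.

\begin{proposition}[Weak smoothness under stability]\label{prop:smooth}
Let Assumption~\ref{ass} hold and $\eta\in[0,\nu]$. If $\T$ is stable on $B=\mb(0;r)$ and $f\in\Hc^\eta(B)$, then $\env\in\C^{1,\eta}(B)$.
\end{proposition}
\begin{proof}
By Theorem~\ref{th:point} and $\Res(0)=0$, the envelope is differentiable on $B$, with $\nabla\env(0)=0$ and
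\[
\nabla\env(x)=\gamma^{-1}J(\Res(x))-H_f(x)\frac{\Res(x)}{\nm x}\qquad(x\ne0).
\]
Both terms, extended by zero at the origin, are in $\C^{0,\eta}(B)$ by Theorem~\ref{th:cont}~\ref{cont:b} and Lemma~\ref{lem:product}.
\end{proof}

Our first main theorem identifies the exact requirement on $g$. Its hypothesis \eqref{eq:hessbound} is automatic if $f$ is $\C^2$ near $\ox$, if $\eta=\nu$, or if $p=2$.

\begin{theorem}[Characterization of weak smoothness: the function $g$]\label{th:g}
Let Assumption~\ref{ass} hold, let $f\in\Hc^\eta(\ox)$ with $\eta\in[0,\nu]$, and let \eqref{eq:hessbound} hold near $\ox=0$. The following statements are equivalent:
\begin{enumerate}
\item\label{g:a} $T_{\gamma_0}$ is single-valued near $\ox$ for some $\gamma_0\in(0,\gamma_*)$;
\item\label{g:b} for all small $\gamma$, $\T$ is single-valued and Lipschitz continuous near $\ox$, and $\env$ is $\C^{1,\eta}$ near $\ox$;
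\item\label{g:c} there are arbitrarily small $\gamma>0$ for which $\env$ is differentiable near $\ox$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication \ref{g:a}$\Rightarrow$\ref{g:b} follows from Theorem~\ref{th:self}, Theorem~\ref{th:cont}~\ref{cont:c}, and Proposition~\ref{prop:smooth}, and \ref{g:b}$\Rightarrow$\ref{g:c} is clear.

For \ref{g:c}$\Rightarrow$\ref{g:a}, we use a scaled form of the argument of \cite[Theorem~28]{KA}. Choose $\gamma<\gamma_*$ as in \ref{g:c} with $K_\gamma\le4$ and $\gamma\Lambda<\nu/12$. We know that $\T(0)=\{0\}$. Let $x\ne0$ be near $0$, let $y_1,y_2\in\T(x)$, and put $a_i=x-y_i$ and $t=\nm{a_2-a_1}$. The nonnegative function $\Psi_\gamma(\cdot,y_i)-\env$ vanishes at $x$ and is differentiable there. Therefore
\[
\nabla\env(x)=\gamma^{-1}J(a_i)-\nabla^2f(x)a_i,\qquad i=1,2 .
\]
Since $\nm{a_1}+t\le12\nm x$, Lemma~\ref{lem:basic}~\ref{basic:b} gives
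\[
\frac\nu{12}\nm x^{\nu-1}t^2\le\ip{J(a_2)-J(a_1)}{a_2-a_1}=\gamma\ip{\nabla^2f(x)(a_2-a_1)}{a_2-a_1}\le\gamma\Lambda\nm x^{\nu-1}t^2 .
\]
Hence $t=0$.
\end{proof}

We turn to the requirement on $f$. A single envelope detects the variation of $\nabla f$ only along its own residual, so we need several functions $g$ whose residuals span $\R^n$ at every $x\ne\ox$. Fix unit vectors $e_1,\dots,e_{2n-1}$, any $n$ of which are linearly independent; the normalized vectors $(1,j,\dots,j^{n-1})$ will do. Such families are familiar from real phase retrieval \cite{BCE}. Set $V_0:=\{0\}$, $V_j:=e_j^\perp$ for $j\ge1$, and
\begin{equation}\label{eq:tests}
g_j:=\iota_{\ox+V_j}-\ip{\nabla f(\ox)}{\cdot},\qquad j=0,\dots,2n-1 .
\end{equation}

\begin{theorem}[Characterization of weak smoothness: the function $f$]\label{th:f}
Let $f\in\C^{1,\nu}_L(\R^n)$ with $L>0$, $\ox\in\R^n$, and $\eta\in[0,1]$. Say that a proper lsc function $g$ has property $(\mathrm S_\eta)$ if, for all small $\gamma$, the HiFBE of $f+g$ is $\C^{1,\eta}$ near $\ox$. The following statements are equivalent:
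\begin{enumerate}
\item\label{f:a} $\eta\le\nu$ and $f\in\Hc^\eta(\ox)$;
\item\label{f:b} $(\mathrm S_\eta)$ holds for every $g$ satisfying Assumption~\ref{ass} for which $T_{\gamma_0}$ is single-valued near $\ox$ for some $\gamma_0\in(0,\gamma_*)$;
\item\label{f:c} $(\mathrm S_\eta)$ holds for every $g$ satisfying Assumption~\ref{ass} that is prox-regular at $\ox$ for $-\nabla f(\ox)$;
\item\label{f:d} $(\mathrm S_\eta)$ holds for the $2n$ convex functions in \eqref{eq:tests}.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{th:self} and Proposition~\ref{prop:smooth} give \ref{f:a}$\Rightarrow$\ref{f:b}, and Proposition~\ref{prop:suff}~\ref{suff:b} gives \ref{f:b}$\Rightarrow$\ref{f:c}. Under \eqref{eq:normal}, we have $g_j=\iota_{V_j}$. These functions are convex with $0\in\partial g_j(0)$, hence prox-regular at $0$ for $0$. By Fact~\ref{fact:descent}, they satisfy Assumption~\ref{ass} with $M=L/p$. Thus \ref{f:c}$\Rightarrow$\ref{f:d}.

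Assume \ref{f:d}. Let $E_j$ and $R_j$ be the envelope and the residual mapping of $f+g_j$. We take $\gamma<1/(2L)$ so small that $K_\gamma\le4$ and that all $E_j$ belong to $\C^{1,\eta}(B)$ for some ball $B=\mb(0;r)$. Step~2 imposes one more upper bound on $\gamma$, independent of $B$. By Proposition~\ref{prop:suff}~\ref{suff:c} with $\rho=0$, the corresponding splitting mappings are stable on $B$.

{\it Step 1: $\eta\le\nu$.} By \eqref{eq:sandwich}, $E_0(x)\ge\frac{1-\gamma L}{p\gamma}\nm x^p$ and $E_0(0)=0$. Hence $\nabla E_0(0)=0$. If $\eta>\nu$, we would have $E_0(x)=O(\nm x^{1+\eta})=o(\nm x^p)$, a contradiction.

{\it Step 2: the residuals span $\R^n$ uniformly.} Let $j\ge1$, $x\ne0$, and $\xi=x/\nm x$, and let $P_j$ be the orthogonal projector onto $V_j$. Since $x-R_j(x)\in V_j$, we have $R_j(x)=\ip{e_j}xe_j+P_jR_j(x)$. The optimality condition on $V_j$ reads $P_jJ(R_j(x))=\gamma P_j\nabla f(x)$. As $a=\nm a^{1-\nu}J(a)$ for all $a$, it follows that
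\begin{equation}\label{eq:close}
\left\Vert\frac{R_j(x)}{\nm x}-\ip{e_j}\xi e_j\right\Vert\le\frac{\gamma\nm{R_j(x)}^{1-\nu}\nm{\nabla f(x)}}{\nm x}\le4\gamma L .
\end{equation}
Let $N(x)$ and $N_0(\xi)$ be the $n\times(2n-1)$ matrices with columns $R_j(x)/\nm x$ and $\ip{e_j}\xi e_j$, respectively, for $j\ge1$. At most $n-1$ of the $e_j$ are orthogonal to $\xi$, and the remaining ones span $\R^n$. Thus $N_0(\xi)$ has rank $n$. By compactness of the unit sphere, there is $\beta>0$, depending only on the $e_j$, with $\nm{N_0(\xi)^\top z}\ge2\beta\nm z$ for all $z$ and all unit vectors $\xi$. We require $4\gamma L\sqrt{2n-1}\le\beta$. Then \eqref{eq:close} gives $N(x)N(x)^\top\succeq\beta^2I$, so that
\[
N^+(x):=N(x)^\top\big(N(x)N(x)^\top\big)^{-1}
\]
is a right inverse of $N(x)$. By Theorem~\ref{th:cont}~\ref{cont:b}, $N$ is relatively H\"older. This property is preserved by products. By the identity $S_1^{-1}-S_2^{-1}=S_1^{-1}(S_2-S_1)S_2^{-1}$, it is also preserved by inversion when the inverses are bounded. Hence $N^+$ is relatively H\"older.

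{\it Step 3: recovery of the Hessian.} Let $W(x)$ be the matrix with columns
\[
\gamma^{-1}J(R_j(x))-\nabla E_j(x),\qquad j=1,\dots,2n-1 .
\]
By Step~1, Theorem~\ref{th:cont}~\ref{cont:b}, and Theorem~\ref{th:point}~\ref{pt:a}, we have $W\in\C^{0,\eta}(B)$ and $W(0)=0$. Fix $x\in B\setminus\{0\}$ and put $u(d):=\nabla f(x+d)-\nabla f(x)$. Each $E_j$ is differentiable at $x$, so Lemma~\ref{lem:exp} yields, as $d\to0$,
\[
\nm x\,N(x)^\top u(d)=W(x)^\top d+o(\nm d)+O(\nm{u(d)}^2).
\]
Multiplying by $N^+(x)^\top$, we obtain
\begin{equation}\label{eq:recover}
\nm x\,u(d)=\big(W(x)N^+(x)\big)^\top d+o(\nm d)+O(\nm{u(d)}^2).
\end{equation}
Since $u(d)\to0$, the last term has norm at most $\frac12\nm x\nm{u(d)}$ for small $d$. Hence $u(d)=O(\nm d)$, and the last term of \eqref{eq:recover} is in fact $O(\nm d^2)$. Therefore $\nabla f$ is differentiable at $x$, and
\[
H_f(x)=\big(W(x)N^+(x)\big)^\top .
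\]
Lemma~\ref{lem:product} now gives $H_f\in\C^{0,\eta}(B)$, which proves \ref{f:a}.
\end{proof}

Under the hypotheses of \cite[Theorem~31]{KA}, we obtain the following improvement of \eqref{eq:old}.

\begin{corollary}[Optimal weak smoothness under prox-regularity]\label{cor:main}
Let Assumption~\ref{ass} hold, let $g$ be prox-regular at $\ox$ for $-\nabla f(\ox)$ with constant $\rho$, and let $f$ be $\C^{2,\mu}$ near $\ox$ with $\mu\in[0,1]$. Let $0<\gamma<(L+pM)^{-1}$, and if $p=2$, let also $\gamma<1/\rho$. Then, near $\ox$, the mapping $\T$ is single-valued and Lipschitz continuous, and
\[
\env\in\C^{1,\min\{\mu,\nu\}} .
\]
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:suff}~\ref{suff:b}, Theorem~\ref{th:cont}~\ref{cont:c}, and Proposition~\ref{prop:smooth}.
\end{proof}

The next two examples show that the exponents above are sharp, even for convex data.

\begin{example}[Sharpness of $\min\{\mu,\nu\}$]\label{ex:sharp}
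Let $\mu,\nu\in(0,1]$, let $e\in\R^n$ be a unit vector, and put
\[
Z:=(-\infty,0]\cup\{2^{-k}\mid k\ge1\}\cup[1,\infty).
\]
Define $\phi:\R\to\R$ by $\phi(0)=\phi'(0)=0$ and $\phi''(t)=\operatorname{dist}(t,Z)^\mu$, and set $f(x):=\phi(\ip ex)$ and $g:=\iota_{\{0\}}$. Then $f$ is convex and $\C^{2,\mu}$. Its gradient is bounded and Lipschitz continuous, hence $\nu$-H\"older continuous on $\R^n$. The hypotheses of Corollary~\ref{cor:main} on $f$ and $g$ thus hold at the global minimizer $\ox=0$. For every $\gamma>0$ and $t>0$,
\[
\env(te)=\phi(t)-t\phi'(t)+\frac{t^p}{p\gamma},\qquad\ip{\nabla\env(te)}e=\frac{t^\nu}\gamma-t\operatorname{dist}(t,Z)^\mu .
\]
The last expression tends to $0$ as $t\downarrow0$ and equals $t^\nu/\gamma$ at $t=2^{-k}$, which excludes every exponent above $\nu$. Around $2^{-k}$ it is a smooth function minus $t|t-2^{-k}|^\mu$, which excludes every exponent above $\mu$. Both obstructions occur in every neighborhood of $0$.
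\end{example}

\begin{example}[Sharpness without second derivatives]\label{ex:threshold}
Let $\nu<1$, $g=0$, and $f(s,t)=\frac1p(|s|^p+|t|^p)$ on $\R^2$. By Proposition~\ref{prop:suff}~\ref{suff:c}, $\T$ is stable on every ball centered at $0$ for $\gamma<\gamma_*$. Solving the subproblem gives
\[
\Res=\gamma^{1/\nu}\nm{\nabla f}^{1/\nu-1}\nabla f,\qquad\env=f-\frac\nu p\gamma^{1/\nu}\nm{\nabla f}^{p/\nu}.
\]
Fix $s>0$ and let $t\downarrow0$. The second component of $\Res(s,t)$ is $(1+o(1))\gamma^{1/\nu}s^{1-\nu}t^\nu$. Hence the exponent $\nu$ for $\T$ in Theorem~\ref{th:cont}~\ref{cont:b} is optimal. Moreover,
\[
\env(s,\pm t)-\env(s,0)=-\big(\tfrac12+o(1)\big)\gamma^{1/\nu}s^{1-\nu}t^{2\nu}.
\]
For $\nu\le1/2$, the envelope is therefore not differentiable at $(s,0)$, although $\ip{\nabla f(\cdot)}{\Res(s,0)}$ is smooth around that point. Thus Theorem~\ref{th:point}~\ref{pt:c} fails for every $p\le3/2$.
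\end{example}

We finally apply the results to the subquadratic losses that motivate HiFBE.

\begin{example}[Subquadratic losses]\label{ex:losses}
Let $p<2$.
\begin{enumerate}
\item Let $f(x)=\frac1p\nm{Ax}^p$ with $A$ injective. Then $f\in\C^{1,\nu}(\R^n)$ by Lemma~\ref{lem:basic}~\ref{basic:a}, and $f$ is not twice differentiable at $\ox=0$. However, $H_f(x)=\nm x^\nu H_f(x/\nm x)$, and the second factor is relatively H\"older because $H_f$ is smooth away from $0$. By Lemma~\ref{lem:product}, $f\in\Hc^\nu(0)$.

Let also $g=-\frac\lambda p\nm\cdot^p$ with $\lambda>0$. Then $0$ is a $p$-calm point, and it is the global minimizer if $\lambda$ is small. Taking $y=v=0$ in Definition~\ref{def:proxreg} shows that $g$ is not prox-regular at $0$. On the other hand, for $v=\nabla g(y)$ we have
\[
g(z)-g(y)-\ip v{z-y}=-\lambda D(z,y),\qquad\nm y+\nm v^{1/\nu}=(1+\lambda^{1/\nu})\nm y ,
\]
so $g$ is weighted prox-regular by Lemma~\ref{lem:basic}~\ref{basic:b}. By Proposition~\ref{prop:suff}~\ref{suff:a} and Theorem~\ref{th:g}, for all small $\gamma$, HiFBS is Lipschitz continuous and HiFBE is $\C^{1,\nu}$ near $0$. Here neither $f$ nor $g$ satisfies the hypotheses of \cite[Theorem~31]{KA}.

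\item Let $f(x)=\frac1p\sum_i|\ip{a_i}x-b_i|^p$, with $n\ge2$ and all $a_i\ne0$. If no residual $\ip{a_i}{\ox}-b_i$ vanishes, then $f$ is smooth near $\ox$, and the statements of Theorem~\ref{th:f} hold with $\eta=\nu$. Suppose instead that the $i$th residual vanishes. All summands are convex, so at each point $x$ of the hyperplane $\ip{a_i}x=b_i$,
\[
f(x+ta_i)+f(x-ta_i)-2f(x)\ge\tfrac2p\nm{a_i}^{2p}|t|^p .
\]
Thus $f$ is twice differentiable at no point of this hyperplane, and $f\notin\Hc^0(\ox)$. By Theorem~\ref{th:f}, for one of the convex functions \eqref{eq:tests} and for arbitrarily small $\gamma$, HiFBE is not $\C^1$ on any neighborhood of $\ox$.
\end{enumerate}
\end{example}

\begin{remark}[Parameter range and size of the neighborhood]\label{rem:range}
The proofs in \cite{KA} require $\gamma<\min\{2^{-p}/(pM),1/(2L)\}$, and also $\gamma<1/\rho$ when $p=2$. This range is contained in that of Corollary~\ref{cor:main}. If $g$ is weakly convex, the neighborhood need not shrink with $\gamma$. Indeed, let $B$ be any ball centered at $\ox$ with $f\in\Hc^\eta(B)$ and $\eta\le\nu$. Then Propositions~\ref{prop:suff}~\ref{suff:c} and~\ref{prop:smooth} give $\env\in\C^{1,\eta}(B)$ for all small $\gamma$.
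\end{remark}

\begin{remark}[Algorithmic implication]\label{rem:alg}
By the descent lemma, a gradient step of suitable length that stays in a ball on which $\env$ is $\C^{1,\eta}$, $\eta>0$, decreases $\env$ by a fixed multiple of $\nm{\nabla\env(x)}^{1+1/\eta}$. For $p=3/2$ and $\mu\ge1/2$, Corollary~\ref{cor:main} raises $\eta$ from $1/8$ to $1/2$, which lowers this power from $9$ to $3$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Around a $p$-calm point and under the hypotheses of \cite{KA}, HiFBS is Lipschitz continuous and the gradient of HiFBE has the optimal H\"older exponent $\min\{\mu,\nu\}$. For small $\gamma$, prox-regularity of $g$ can be replaced by single-valuedness of HiFBS for one parameter. The smoothness of $f$ that is needed to handle all such $g$ is exactly the H\"older continuity of the weighted Hessian $\nm{x-\ox}\nabla^2f(x)$. Two questions are not settled here. We proved the necessity of single-valuedness only under \eqref{eq:hessbound}, which covers the setting of \cite{KA} but not every $f\in\Hc^\eta(\ox)$ with $\eta<\nu<1$. We also did not treat the orders $p>2$ that arise for tensor envelopes, where the curvature of the kernel vanishes at the origin.

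\end{document}
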